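# Convergence Rates for the Discrete Joint Knowledge Gradient with Refitted Hyperparameters

Claude

*Autonomous unpublished manuscript*

## Abstract

The joint knowledge gradient is an acquisition function for expensive, black-box, two-stage stochastic programs. Buckingham, Couckuyt and Branke proved it consistent, without a rate, when the hyperparameters are known and the nested optimizations are solved exactly. We analyze a computable form that uses random grids of fixed size and refits the hyperparameters after every observation. For noisy observations of a Matérn-$\nu$ process in dimension $d$, the regret is $O(n^{-\nu/(2\nu+d)+\eta})$ for every $\eta>0$, almost surely and in mean. For $\nu>2$, the almost sure exponent improves to $(2\nu-2)/(2\nu+d)$. The exponents do not depend on the grid sizes, and no exploratory evaluations are added. The surrogate converges uniformly with the best exponent available to any sequential design.

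## 1 Introduction

In a two-stage problem, a design is chosen before the environment is known, and further variables are adjusted afterwards. When performance can only be measured by a costly simulation, both decisions must be learned from few evaluations. Buckingham et al. (2024) proposed the *joint knowledge gradient* (jKG) for this task. Their main theorem says that, for an objective drawn from a Gaussian process (GP), the value of the recommendation converges to the optimum almost surely and in mean.

The theorem leaves three gaps. It gives no rate. It concerns an acquisition function with optimizations over continuous spaces, whereas the implementation uses small random grids. It also needs the true hyperparameters, whereas the implementation refits them, and its authors doubt that consistency survives refitting.

In this work, we address the three gaps together for Matérn priors. The grids never become fine, so we cannot treat them as approximations. We show instead that resampling them makes the algorithm explore.

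### 1.1 Problem statement

Let $\mathbb X=[0,1]^{d_x}$, $\mathbb Y=[0,1]^{d_y}$ and $\mathbb U=[0,1]^{d_u}$ contain the fixed, adjustable and environmental variables. Write $Z$ for their product and $d$ for its dimension. We choose $z^1,z^2,\ldots\in Z$ sequentially and observe $v^i=h(z^i)+\varepsilon^i$. The environment has a known law $P_u$, and the aim is to maximize
$$\bar h(x,g)=\mathbb E_u[h(x,g(u),u)]$$
over $x\in\mathbb X$ and measurable policies $g:\mathbb U\to\mathbb Y$. A bar denotes the same operation on other functions.

As in the original theorem, the recommendation $(x^{*n},g^{*n})$ maximizes $\bar\mu^n$, where $\mu^n$ is the surrogate's posterior mean. Its regret is
$$R_n=\max_{x,g}\bar h(x,g)-\bar h(x^{*n},g^{*n})\le2\|\mu^n-h\|_\infty. \tag{1}$$

### 1.2 Related work

Consistency of the knowledge gradient was proved for correlated priors on finite domains by Frazier et al. (2009), and for continuous GPs by Bect et al. (2019). Toscano-Palmerin and Frazier (2022) treat objectives that are finite sums.

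Quantitative results are available for finitely many alternatives. For independent alternatives, Ryzhov (2016) found sampling ratios inversely proportional to the optimality gaps, and Li and Gao (2022) gave finite-time bounds. Our Lemma A.5 is a correlated analogue of that relation. Wang and Powell (2018) obtain bounds under a submodularity assumption. We know of no published rate for the knowledge gradient on a continuous domain.

For estimated hyperparameters, Bull (2011) showed that expected improvement can fail on a fixed objective. Berkenkamp et al. (2019) modify GP-UCB by gradually enlarging its function class.

The closest work on refitting is that of Wang (2026). It treats GP-UCB on a Matérn sample, with variance and isotropic length scale fitted over a compact set and known noise. It proves sublinear cumulative regret in every dimension, and rates under additional conditions on the run. It also compares posterior variances across hyperparameters and transfers tail bounds through the likelihood ratio. We use both devices, and our rates need no condition on the run.

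The exponent $\nu/(2\nu+d)$ is familiar from designs that ignore the observed values (Vakili et al., 2021; Salgia et al., 2023). Our difficulty is to obtain it for a rule that depends on those values through a fitted model.

## 2 Background

### 2.1 Gaussian processes

Fix $\nu>0$. The hyperparameters $\theta=(m,\tau,\ell_1,\dots,\ell_d,\sigma)$ are a constant mean, an output scale, length scales and a noise level. The Matérn kernel $k_\theta$ has variance $\tau^2$ and spectral density
$$S_\theta(\omega)=c_{\nu,d}\,\tau^2\Big(\prod_i\ell_i\Big)\Big(2\nu+\sum_i\ell_i^2\omega_i^2\Big)^{-\nu-d/2}.$$
After $n$ observations, let $\mu^n_\theta$, $k^n_\theta$ and $L_n(\theta)$ be the posterior mean, posterior covariance and marginal likelihood. At the fitted value $\theta_n$ we write $\mu^n$, $k^n$ and $\sigma_n$.

### 2.2 Discrete approximation of the joint knowledge gradient

A *grid* consists of tuples $(x_i)_{i\le N_x}$, $(y_l)_{l\le N_y}$ and $(u_j)_{j\le N_u}$. An *alternative* selects an index $i$ and, for each scenario $j$, an index $l(j)$. We represent it by the probability measure
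$$a=\frac1{N_u}\sum_j\delta_{(x_i,y_{l(j)},u_j)},$$
and write $a(f)=\int f\,da$. With $\zeta$ standard normal, the discrete jKG is
$$\alpha^n(z)=\mathbb E_\zeta\max_a\big[a(\mu^n)+\zeta s^n(a,z)\big]-\max_a a(\mu^n),\qquad s^n(a,z)=\frac{a(k^n(\cdot,z))}{\sqrt{k^n(z,z)+\sigma_n^2}}. \tag{2}$$
This is the approximation of Buckingham et al. (2024), except that they replace $\mathbb E_\zeta$ by a sample average. We compute it exactly in Section 3.2 and treat the sample average in Section 3.3.

## 3 Joint knowledge gradient on resampled grids

**Algorithm 1.** Evaluate an initial design of $n_0$ points. For $n=n_0,n_0+1,\ldots$:

1. Fit $\theta_n$ to all available data.
2. Draw a new grid $\mathcal G^n$.
3. Choose $z^{n+1}\in Z$ by maximizing (2), and observe $v^{n+1}$.

All choices are measurable functions of the data and the grids drawn so far.

### 3.1 Convergence rates of the recommendations

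We make four assumptions.

- **(A1) Model.** The objective is a Matérn-$\nu$ GP, observed with independent Gaussian noise. Its unknown hyperparameters $\theta_0$ lie in a compact box $\Theta\subset\mathbb R\times(0,\infty)^{d+2}$. The initial design is independent of the objective and the noise.
- **(A2) Fit.** For some constant $A$, the estimate $\theta_n\in\Theta$ satisfies $L_n(\theta_n)\ge(2n)^{-A}\max_\Theta L_n$.
- **(A3) Grids.** The sizes are fixed, with $N_xN_y\ge2$. The grids are i.i.d. and independent of the objective, noise and initial design. Their three tuples are independent. The $x$-tuple has a bounded joint density with $x_1$ uniform, and likewise for $y$. The law of $u_1$ dominates a positive multiple of Lebesgue measure.
- **(A4) Acquisition.** For some $q\in(0,1]$, we have $\alpha^n(z^{n+1})\ge q\sup_Z\alpha^n$.

Assumption (A2) covers maximum likelihood, and MAP estimation with a positive continuous prior density on $\Theta$. Assumption (A3) covers random Latin hypercubes for $x$ and $y$. It covers scrambled Sobol' samples from $P_u$ when $P_u$ has a density bounded below.

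**Theorem 3.1.** *Assume (A1)–(A4), and let $\eta>0$.*

*(i) Almost surely and in mean, both $R_n$ and $\|\mu^n-h\|_\infty$ are $O\big(n^{-\nu/(2\nu+d)+\eta}\big)$.*

*(ii) If $\nu>2$, then $R_n=O\big(n^{-(2\nu-2)/(2\nu+d)+\eta}\big)$ almost surely.*

*(iii) The exponent for the surrogate in (i) is optimal. There is $c>0$ such that every sequential design and estimator $\hat h^n$, even with $\theta_0$ known, satisfy $\mathbb E\|\hat h^n-h\|_\infty\ge c\,n^{-\nu/(2\nu+d)}$.*

For the Matérn-$5/2$ kernel used by Buckingham et al., the exponent in (ii) is $3/(5+d)$. A factor of $Z$ may also be a single point with grid size one, in which case the proof steps concerning it are omitted. The theorem thus includes the ordinary and multi-task discrete knowledge gradients.

The proof is in Appendix A. We first show that the refitted mean is accurate wherever the design is dense (Proposition A.4). Next, the discrete jKG selects a point of large variance unless its two best alternatives are nearly tied (Lemma A.5). True near ties are unlikely on a random grid (Lemma A.6). An apparent tie therefore signals a poorly sampled point, which again forces a large variance (Lemma A.7). Counting such selections across scales shows that the design becomes dense everywhere (Proposition A.8).

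### 3.2 Efficient computation

There are $N_xN_y^{N_u}$ alternatives, but (2) does not require listing them. For each $(x_i,u_j)$, the maximum over $y_l$ is the upper envelope of $N_y$ lines in $\zeta$. Averaging over $j$ gives a convex function with at most $N_yN_u$ linear pieces. The maximum over $i$ is therefore the envelope of at most $G=N_xN_yN_u$ lines.

The algorithm of Frazier et al. (2009) integrates this envelope exactly. Given the means and covariances on the grid, the total cost is $O(G\log G)$.

### 3.3 General priors and sampled expectations

Grids of fixed size also retain consistency for every model covered by the original theorem. We set $s^n=0$ when its denominator vanishes.

**Proposition 3.2.** *Let $\mathbb X,\mathbb Y,\mathbb U$ be any compact Euclidean sets. Let $h$ be a GP with continuous paths and known law, used as the surrogate, and let $\sigma\ge0$ be known. Draw all grid points independently: $N_x,N_y\ge2$ points from fixed laws of full support, and $N_u\ge1$ points from $P_u$. Under (A4), $R_n\to0$ almost surely and in mean.*

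A sampled expectation over $\zeta$ still gives a polynomial rate, although our exponent then depends on the grid sizes.

**Proposition 3.3.** *Assume (A1)–(A3), with the $x_i$ and $y_l$ independent and uniform. Replace $\mathbb E_\zeta$ in (2) by an average over a vector $(\zeta_1,\dots,\zeta_{N_v})$, drawn independently at each iteration from a fixed law with $\mathbb P(\sum_j\zeta_j>0)>0$. If this acquisition function is maximized exactly, Theorem 3.1(i) holds with $2\nu+d$ replaced by*
$$D=2\nu+d+N_xd_x+N_yd_y+d_u.$$

## 4 Discussion

With resampled grids, the joint knowledge gradient converges polynomially while its mean, output scale, length scales and noise level are all being learned. The proof does not need the estimates to converge.

The results have limits. The rates require positive noise, known smoothness and a compact parameter range, and we prove no rate for the undiscretized jKG. The lower bound concerns the surrogate, and we do not claim that the regret exponents are optimal. Our constants grow quickly with the grid sizes, so the bounds do not predict performance at small budgets. Finally, (A4) asks for relative accuracy in a quantity that can be very small, so (2) should be evaluated on a logarithmic scale.

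# Appendix

## A Theoretical Results

### A.1 Notation, statistical model and variance bounds

Let $\mathbb P_\theta$ be the law of the run when the true hyperparameters are $\theta$, with $\mathbb P=\mathbb P_{\theta_0}$. Let $\mathcal F^n$ be generated by the initial design, the first $n$ observations and the grids used to choose them.

Positive constants $c,C$ may change between lines. They may depend on the quantities in the assumptions and on fixed auxiliary parameters, but not on $n$, the design or $\theta\in\Theta$. We take $n$ large. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-K})$ for every $K$. Distances use the maximum norm $\|\cdot\|$ unless stated otherwise, and $|\cdot|$ is Euclidean.

**Variances.** Uniformly on $\Theta$, we have $S_\theta(\omega)\asymp(1+|\omega|^2)^{-\nu-d/2}$ and $|\nabla_\theta S_\theta|\le CS_\theta$. In particular, $k_\theta(z,z')$ is uniformly Lipschitz in $\theta$.

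For a finitely supported signed measure $a$, the posterior variance of $a(h)$ is
$$V_\theta^n(a)=\min_{w\in\mathbb R^n}\Big\{\operatorname{Var}_\theta\Big(a(h)-\sum_iw_ih(z^i)\Big)+\sigma^2|w|^2\Big\},$$
where the design is treated as fixed. Hence $V_\theta^n\asymp V^n:=V_{\theta_0}^n$. We abbreviate $V^n(\delta_z)$ to $V^n(z)$.

Let $H$ be the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$. For $\phi\in H$, write $a(\phi)=(a-\sum w_i\delta_{z^i})(\phi)+\sum w_i\phi(z^i)$. Cauchy–Schwarz gives
$$a(\phi)^2\le C\,V^n(a)\Big(\|\phi\|_H^2+\sum_{i\le n}\phi(z^i)^2\Big). \tag{3}$$

**Smoothness.** On any cube of side $r$, we can write
$$h=P+E,\qquad \operatorname{Var}E(z)\le Cr^{2\nu}, \tag{4}$$
where $P$ is a polynomial of degree at most $\lfloor\nu\rfloor$ whose coefficients are jointly Gaussian with $h$. To obtain $P$, take the spectral representation of $h$. Replace $e^{i\omega\cdot z}$ by its Taylor polynomial at the center when $|\omega|\le1/r$, and by zero otherwise. The remainder has variance at most
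$$C\int\min\{1,(r|\omega|)^{2\lfloor\nu\rfloor+2}\}\,|\omega|^{-2\nu-d}\,d\omega=Cr^{2\nu}.$$

Fix a non-integer $\beta\in(0,\nu)$ and put $\gamma=\min(\beta,1)$. Matérn paths belong to the Hölder space $C^\beta(Z)$. Fernique's theorem (Bogachev, 1998) gives
$$\mathbb E_\theta\exp(c\|h\|_{C^\beta}^2)\le C. \tag{5}$$
The bound is uniform because each process is a shift and rescaling of a single one.

**Resolution.** We measure the local density of the design by
$$r_n(z)=\min\big\{r>0:\#\{i\le n:\|z^i-z\|\le r\}\ge r^{-2\nu}\big\},\qquad W_n(r)=\operatorname{vol}\{z\in Z:r_n(z)\ge r\}.$$
The function $r_n$ is 1-Lipschitz, is nonincreasing in $n$, and takes values in $[n^{-1/(2\nu)},1]$.

**Lemma A.1.** *Fix $\kappa\in(0,1]$. If $a(\{p\})\ge1/N_u$ and every negative atom of $a$ is at distance at least $\kappa$ from $p$, then $V^n(a)\ge c\,r_n(p)^{2\nu}$.*

*Proof.* Let $\chi$ be a smooth bump supported in the open unit ball, with $0\le\chi\le1=\chi(0)$. Put $r=\kappa r_n(p)/2$ and $\phi=\chi((\cdot-p)/r)$. Then $a(\phi)\ge1/N_u$ and $\|\phi\|_H^2\le Cr^{-2\nu}$. Since $r<r_n(p)$, we also have $\sum_i\phi(z^i)^2\le r^{-2\nu}$. Apply (3). ∎

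The next lemma is a sampling inequality of the kind used by Wendland and Rieger (2005).

**Lemma A.2.** *There is $M\ge4$, depending only on $\nu$ and $d$, with the following property. Let $Q\subset Z$ be a cube of side at least $Mr$, and let $Q'$ be its concentric double intersected with $Z$. For each $z\in Q$, let $\pi_z$ be a finitely supported probability measure on $Z$, supported within distance $2r$ of $z$. Suppose $f=P+E$ on $Q'$ takes values in a space with seminorm $[\cdot]$, and $P$ is a polynomial of degree at most $\lfloor\nu\rfloor$. Then*
$$\sup_Q[f]\le2\sup_{z\in Q}[\pi_z(f)]+3\sup_{Q'}[E].$$

*Proof.* Express $P$ by Lagrange interpolation on a regular tensor grid in $Q$. This gives $[P(z)-\pi_z(P)]\le(C/M)\sup_Q[P]$. For $M\ge2C$ we obtain $\sup_Q[P]\le2\sup_z[\pi_z(P)]$, and the triangle inequality completes the proof. ∎

We now bound how often any rule can select a point of large variance. We use the information gain argument of Srinivas et al. (2010), localized to small cubes as in Janz et al. (2020).

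**Lemma A.3.** *There is $C_1$ such that, for every design, $1\le t<n$ and $0<r\le1/M$,*
$$\#\{i:t\le i<n,\ V^i(z^{i+1})\ge C_1r^{2\nu}\}\le C\,W_t(r)\,r^{-2\nu-d}\log n.$$

*Proof.* Tile $Z$ by cubes with side in $[Mr,2Mr]$.

Suppose $r_t\le2r$ throughout a cube $Q$. Let $\pi_z$ be the empirical measure of those of the first $t$ design points that are within $2r$ of $z$. Averaging their observations shows $V^t(\pi_z)\le\sigma_0^2(2r)^{2\nu}$. Apply Lemma A.2 and (4), with posterior standard deviation as the seminorm. This gives $V^t\le Cr^{2\nu}$ on $Q$, so $Q$ contains no counted point if $C_1$ is large.

Every other cube contains a point with $r_t>2r$, and hence a set of volume at least $r^d$ on which $r_t\ge r$. There are at most $W_t(r)r^{-d}$ such cubes.

Suppose one of them contains $T\ge1$ counted points, with prior covariance matrix $K$. The covariance matrix of the polynomial part in (4) has rank at most a constant $d_0$. On its null space, the quadratic form of $K$ equals that of the remainder. The eigenvalues of $K$ after the $d_0$ largest therefore sum to at most $CTr^{2\nu}$, and each eigenvalue is at most $Cn$.

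Discarding the other observations can only increase variances, and all variances are at most $\tau_0^2$. The chain rule for determinants then gives
$$c\,TC_1r^{2\nu}\le\log\det(I+\sigma_0^{-2}K)\le C\log n+CTr^{2\nu},$$
with $c,C$ independent of $C_1$. For large $C_1$, this yields $T\le Cr^{-2\nu}\log n$. ∎

### A.2 Accuracy of the refitted posterior mean

Consider the closed boxes $B\subset Z$ whose corner coordinates are multiples of $1/\lceil n^{1/(2\nu)}\rceil$. There are polynomially many. Let $N_B=\#\{i\le n:z^i\in B\}$ and, for $w\in\mathbb R^n$, define
$$[w]_n=\max_B\frac{\big|\sum_{i\le n:\,z^i\in B}w_i\big|}{\sqrt{1+N_B}}.$$

**Proposition A.4.** *Assume (A1) and (A2), with any sequential design rule. W.o.p., $\|h\|_{C^\beta}\le\log n$ and there is $e^n\in C^\beta(Z)$ such that*
$$\|\mu^n-h-e^n\|_\infty\le1/n,\qquad \|e^n\|_{C^\beta}+\big[(e^n(z^i))_i\big]_n\le2\log n.$$

*Proof.* First work under $\mathbb P_\theta$. Let $S_B$ be the sum of the noise terms at the design points in $B$. For every $\lambda$, the variable $\exp(\lambda S_B-\lambda^2\sigma^2N_B/2)$ has mean one. Following the method of mixtures (Abbasi-Yadkori et al., 2011), integrate over $\lambda\sim\mathcal N(0,\sigma^{-2})$ to get
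$$\mathbb E_\theta\Big[(1+N_B)^{-1/2}\exp\frac{S_B^2}{2\sigma^2(1+N_B)}\Big]=1.$$
Sum over the boxes and use (5). The variable $\Xi=\|h\|_{C^\beta}+[\varepsilon]_n$ then satisfies $\mathbb E_\theta e^{c\Xi^2}\le Cn^C$.

Given $\mathcal F^n$, the quantity $\Xi$ is a fixed seminorm of $(h,\varepsilon)$. The conditional mean of this pair consists of $\mu_\theta^n$ and its residuals. By Jensen's inequality,
$$\Xi_\theta:=\|\mu_\theta^n\|_{C^\beta}+\big[(v^i-\mu_\theta^n(z^i))_i\big]_n\le\mathbb E_\theta[\Xi\mid\mathcal F^n],$$
and hence also $\mathbb E_\theta e^{c\Xi_\theta^2}\le Cn^C$.

The variable $\Xi_\theta$ is $\mathcal F^n$-measurable. The design rule is the same under every $\theta$, so the density of $\mathbb P_\theta$ with respect to $\mathbb P$ on $\mathcal F^n$ is $L_n(\theta)/L_n(\theta_0)$. Therefore
$$\mathbb P\Big(\Xi_\theta>\log n,\ \frac{L_n(\theta)}{L_n(\theta_0)}\ge\tfrac12(2n)^{-A}\Big)\le2(2n)^A\,\mathbb P_\theta(\Xi_\theta>\log n)\le Cn^Ce^{-c\log^2n}.$$
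W.o.p., this event occurs at no point of a fixed $n^{-6}$-net of $\Theta$ of polynomial size. Also w.o.p., $\Xi\le\log n$ and $\max_i|v^i|\le n$.

The covariance matrix of the observations is at least $cI$ and is $Cn$-Lipschitz in $\theta$ in operator norm. When $\max_i|v^i|\le n$, the Gaussian formulas show that $\log L_n(\theta)$ and $\mu_\theta^n(z)$ are $Cn^4$-Lipschitz in $\theta$. The net point $\theta'$ nearest to $\theta_n$ thus satisfies
$$L_n(\theta')\ge\tfrac12L_n(\theta_n),\qquad\|\mu_{\theta'}^n-\mu^n\|_\infty\le1/n.$$
By (A2), it follows that $\Xi_{\theta'}\le\log n$. Take $e^n=\mu_{\theta'}^n-h$. Since $e^n(z^i)=\varepsilon^i-(v^i-\mu_{\theta'}^n(z^i))$, the required sum is at most $\Xi+\Xi_{\theta'}$. ∎

We record three consequences on this event. For $r\ge r_n(z)$, some box $B$ contains every point of $Z$ within $r$ of $z$ and lies within $2r$ of $z$. It has $N_B\ge\max(1,r^{-2\nu})$, so the empirical measure $\pi_z$ of its design points satisfies
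$$|\pi_z(e^n)|\le3r^\nu\log n. \tag{6}$$
Taking $r=r_n(z)$ and using the Hölder bounds gives
$$|\mu^n(z)-h(z)|\le C_2\,r_n(z)^\gamma\log n,\qquad\|\mu^n\|_\infty\le4\log n. \tag{7}$$

### A.3 Exploration by the discrete joint knowledge gradient

At iteration $n$, let $a^*$ maximize $a(\mu^n)$ among the alternatives. Put $\Delta_a=a^*(\mu^n)-a(\mu^n)$ and $\Delta=\min_{a\ne a^*}\Delta_a$. Alternatives with different indices count as distinct.

**Lemma A.5.** *For every alternative $b\ne a^*$, with the convention $0/0=1$,*
$$V^n(z^{n+1})\ge c\,\frac{\Delta}{\Delta_b}\,V^n(b-a^*).$$

*Proof.* For $s,t\ge0$, let $\psi(s,t)=\mathbb E(s\zeta-t)_+$. This function is strictly increasing in $s$ and nonincreasing in $t$. For $\lambda\ge1$,
$$\psi(s,t)\le\lambda\psi(s,t)=\psi(\lambda s,\lambda t)\le\psi(\lambda s,t). \tag{8}$$
Write $s_a(z)=|s^n(a-a^*,z)|$, and let $N$ be the number of alternatives. Since $\mathbb E\zeta=0$, we have $\alpha^n(z)=\mathbb E\max_a[\zeta s^n(a-a^*,z)-\Delta_a]$. The term $a=a^*$ is zero, so
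$$\max_{a\ne a^*}\psi(s_a(z),\Delta_a)\le\alpha^n(z)\le N\max_{a\ne a^*}\psi(s_a(z),\Delta_a).$$

The variance of $(b-a^*)(h)$ is the integral against $b-a^*$ of its covariance with $h(z)$. This measure has total variation at most two, and the denominator in (2) is bounded above. Hence $\sup_zs_b(z)\ge cV^n(b-a^*)$, and
$$\psi\big(cV^n(b-a^*),\Delta_b\big)\le\sup_Z\alpha^n. \tag{9}$$

Let $a\ne a^*$ maximize $\psi(s_a(z^{n+1}),\Delta_a)$, and put $s=s_a(z^{n+1})$. By (A4) and (8),
$$\sup_Z\alpha^n\le\psi(Ns/q,\Delta_a).$$
Comparing this with (9) for $b=a$ gives $V^n(a-a^*)\le Cs$. Cauchy–Schwarz and the lower bound on $\sigma_n$ give $s^2\le CV^n(a-a^*)V^n(z^{n+1})$. Thus $s\le CV^n(z^{n+1})$, and for every $b\ne a^*$,
$$\psi\big(cV^n(b-a^*),\Delta_b\big)\le\psi\big(CV^n(z^{n+1}),\Delta\big).$$
If $\Delta_b=\Delta$, strict monotonicity proves the claim. If $\Delta_b>\Delta>0$, first apply (8) to the right side with $\lambda=\Delta_b/\Delta$. In the remaining case the claim is trivial. ∎

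To control $\Delta$, we show that the objective has no plateaus.

**Lemma A.6.** *Fix $\kappa,\eta'>0$, and let $\delta=n^{-\eta'}$. W.o.p., $\operatorname{vol}\{|f-\lambda|\le\delta\}\le\kappa$ simultaneously for all $\lambda\in\mathbb R$ and all functions*
$$f(x)=\frac1{N_u}\sum_{j=1}^{N_u}h(x,y^j,u^j)\quad\text{on }\mathbb X,\qquad\text{or}\qquad f(y)=\frac1{N_u}h(x,y,u)\quad\text{on }\mathbb Y,$$
*whatever the values of the frozen arguments.*

*Proof.* We treat the first form; the second is identical. Fix the frozen arguments and an integer $l\ge2$. Choose $\varrho>0$ so that $l$ balls of radius $\varrho$ have total volume at most $\kappa/2$. Call $(\xi_1,\dots,\xi_l)\in\mathbb X^l$ *spread* if its points are at least $\varrho$ apart.

Let $\chi_0(y,u)$ be smooth, compactly supported and equal to one on $\mathbb Y\times\mathbb U$. For a spread tuple, apply (3) with $n=0$ and
$$\phi(x,y,u)=\chi_0(y,u)\sum_iw_i\chi((x-\xi_i)/\varrho),$$
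where $\chi$ is a bump as in Lemma A.1. This gives $\operatorname{Var}\sum_iw_if(\xi_i)\ge c|w|^2$. The vector of differences $f(\xi_i)-f(\xi_1)$, $i\ge2$, therefore has a uniformly bounded density. All its entries lie in $[-4\delta,4\delta]$ with probability at most $C\delta^{l-1}$.

If some set $\{|f-\lambda|\le2\delta\}$ has volume above $\kappa$, its spread tuples have volume at least $(\kappa/2)^l$. By Fubini's theorem and Markov's inequality, this has probability at most $C\delta^{l-1}$.

Take a union bound over a $\delta^{2/\gamma}$-net of the frozen arguments, which has at most $C\delta^{-2N_ud/\gamma}$ points. When $\|h\|_{C^\beta}\le\log n$, moving to the net changes $f$ by at most $C\delta^2\log n\le\delta$. Since $l$ is arbitrary, the result follows. ∎

Call a contrast $a-b$ *elementary* if the alternatives have different $x$-indices, or have the same $x$-index and differ in exactly one scenario. Call a grid *good* if:

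- its $x_i$ are at least $\kappa$ apart, and so are its $y_l$;
- $|a(h)-b(h)|>\delta$ for every elementary contrast.

Suppose $h$ satisfies Lemma A.6, and condition on $x_1$, $y_1$ and all the $u_j$. The other grid points have a bounded joint density. An elementary contrast compares two distinct $x$-indices or two distinct $y$-indices, and one of them is not 1. As a function of that point, the contrast is $\pm(f-\lambda)$ with $f$ as in Lemma A.6.

The grid therefore fails to be good with conditional probability at most $C\kappa$, where $C$ does not depend on $\kappa$. Fix $\kappa\le1$ with $C\kappa\le1/2$. Write $p^t=(x_1,y_1,u_1)$ for the first point of $\mathcal G^t$. For such $h$, (A3) gives
$$\mathbb P\big(\mathcal G^t\text{ is good},\ r_t(p^t)\ge r\ \big|\ h,\mathcal F^t\big)\ge c\,W_t(r). \tag{10}$$

**Lemma A.7.** *Let $n/2\le t\le n$. If (7) holds at time $t$ and $\mathcal G^t$ is good, then*
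$$V^t(z^{t+1})\ge c\,(\delta/\log n)^{2\nu/\gamma}\,r_t(p^t)^{2\nu}.$$

*Proof.* The positive and negative parts of an elementary contrast are at least $\kappa$ apart. After a change of sign if needed, Lemma A.1 applies at each of its atoms.

There is an alternative $b$ with $\Delta_b=\Delta$ and $b-a^*$ elementary. Indeed, if a runner-up has the same $x$-index as $a^*$, its gap is a sum of nonnegative contributions from the scenarios. We may undo all but one of its changes.

Suppose an atom $p$ of $b-a^*$ has $C_2r_t(p)^\gamma\log n>\delta/4$. Lemmas A.5 and A.1 give $V^t(z^{t+1})\ge c(\delta/\log n)^{2\nu/\gamma}$, which suffices because $r_t\le1$.

Otherwise, (7) gives $|\mu^t-h|\le\delta/4$ at every atom of $b-a^*$. As the grid is good, $\Delta\ge\delta/2$. Choose $a$ so that $a-a^*$ is elementary and has $p^t$ as an atom:

- If $a^*$ does not use $x_1$, take any $a$ using $x_1$, with $y_1$ in scenario 1.
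- If $a^*$ uses $x_1$ but not $y_1$ in scenario 1, change that scenario to $y_1$.
- If $a^*$ uses both, change one of these two choices, which is possible since $N_xN_y\ge2$.

By (7), $\Delta_a\le8\log n$. Lemmas A.5 and A.1 give $V^t(z^{t+1})\ge c(\delta/\log n)r_t(p^t)^{2\nu}$. This suffices because $2\nu/\gamma\ge1$. ∎

A small unresolved region is rarely hit by the grid, but it also needs few evaluations. The next proof balances these two effects.

**Proposition A.8.** *For every $\eta>0$, w.o.p. $\sup_Zr_n\le n^{-1/(2\nu+d)+\eta}$.*

*Proof.* We may assume $\eta<1/(2\nu+d)$. For a fixed integer $J\ge3$ and $0\le j\le J$, put
$$T=\lfloor n/(2J)\rfloor,\quad t_j=n-(J-j)T,\quad\Lambda=n^{1/J^2},\quad\varrho_j=\Lambda^jn^{-(1-2/J)/(2\nu+d)},\quad w_j=W_{t_j}(\varrho_j).$$
Choose $J$ so that $2\varrho_J\le n^{-1/(2\nu+d)+\eta}$ for large $n$. Take $\eta'=\gamma/(4J^2)$, so that the coefficient of $r_t(p^t)^{2\nu}$ in Lemma A.7 is at least $\Lambda^{-\nu}$.

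For $t_j\le t<t_{j+1}$, let $I_t$ indicate that $\mathcal G^t$ is good and $r_t(p^t)\ge\varrho_{j+1}$. Let $P_t=\mathbb E[I_t\mid h,\mathcal F^t]$. Since $\mathbb E[e^{-I_t}\mid h,\mathcal F^t]\le e^{-P_t/2}$, the variable $\exp\sum(P_t/2-I_t)$ has mean at most one. Hence, w.o.p., in each of the $J$ phases,
$$\tfrac12\sum P_t\le\sum I_t+\log^2n. \tag{11}$$

Work on the event where (11) and Lemma A.6 hold, and (7) holds at all times in $[n/2,n]$. By (10) and monotonicity in time, $P_t\ge cw_{j+1}$ throughout phase $j$. If $I_t=1$, Lemma A.7 gives
$$V^t(z^{t+1})\ge\Lambda^{-\nu}\varrho_{j+1}^{2\nu}=\Lambda^\nu\varrho_j^{2\nu}\ge C_1\varrho_j^{2\nu}.$$
By Lemma A.3, $\sum I_t\le Cw_jn^{1-2/J}\log n$. Substituting into (11) yields
$$w_{j+1}\le n^{-1/J}w_j+Cn^{-1}\log^2n.$$
Since $w_0\le1$, iteration gives $w_J\le Cn^{-1}\log^2n$.

If $r_n$ exceeded $2\varrho_J$ anywhere, its Lipschitz property would give $w_J\ge\varrho_J^d\ge n^{-d/(2\nu+d)}$. This is impossible for large $n$. ∎

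### A.4 Convergence to optimal recommendations

For the faster rate, regret must grow almost quadratically with distance from the optimum. The optimal policy can be discontinuous, so we use linear perturbations instead of a Taylor expansion at the optimum. Step 2 adapts Jensen's lemma for semiconvex functions (Crandall et al., 1992).

**Lemma A.9.** *Let $\nu>2$ and $0<\eta<1/2$. Almost surely there are a maximizer $(x^*,g^*)$ of $\bar h$ and $K<\infty$ such that, for every $R>0$, every $(x,g)$ with regret at most $R$ satisfies*
$$\|x-x^*\|_1+\mathbb E_u\|g(u)-g^*(u)\|_1\le KR^{1/2-\eta}.$$

*Proof.* Almost surely $h\in C^2(Z)$. Let $B$ be a sufficiently large constant multiple of its $C^2$ norm. Put $F(x)=\mathbb E_u\max_yh(x,y,u)$. Let $x^*$ be the lexicographically first maximizer of $F$, and let $g^*$ be a measurable optimal policy at $x^*$. Define
$$G_1(t)=\sum_{s\in\{\pm1\}^{d_x}}\Big[\max_x\big(F(x)+t\,s\cdot x\big)-\max F\Big],$$
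$$G_2(x,t)=\sum_{s\in\{\pm1\}^{d_y}}\Big[\mathbb E_u\max_y\big(h(x,y,u)+t\,s\cdot y\big)-F(x)\Big].$$
Both are even and convex in $t$ and vanish at zero. They are therefore nonnegative and nondecreasing for $t\ge0$.

*Step 1: bounds at a typical point.* A linear function $\phi$ on $Z$ extends to an element of $H$. By the Cameron–Martin theorem (Bogachev, 1998), the law of $h+t\phi$ has density $\exp(t\Gamma-t^2\mathbb E\Gamma^2/2)$ with respect to that of $h$, for a centered Gaussian variable $\Gamma$. If $\Phi$ is Lipschitz in the supremum norm and $0\le t\le1$, then
$$\mathbb E[\Phi(h+t\phi)+\Phi(h-t\phi)-2\Phi(h)]=2\,\mathbb E\big[\Phi(h)\big(e^{-t^2\mathbb E\Gamma^2/2}\cosh(t\Gamma)-1\big)\big]\le Ct^2.$$
Pairing $s$ with $-s$ gives $\mathbb EG_1(t)\le Ct^2$ and $\mathbb EG_2(x,t)\le Ct^2$.

Thus $\sum_{j\ge0}2^{j(2-\eta)}G_1(2^{-j})$ has finite mean, and almost surely $G_1(t)=O(t^{2-\eta})$. The same holds for $G_2(x,t)$ at each fixed $x$. Let $\mathcal E(h)$ be the set of $x$ at which this bound fails. By Fubini's theorem, almost surely $\mathcal E(h)$ contains no vertex of $\mathbb X$ and is Lebesgue-null in every other face, including $\mathbb X$ itself.

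*Step 2: the maximizer is typical.* We show that $x^*\notin\mathcal E(h)$ almost surely. Adding $\xi\cdot x$ to $h$ leaves $\mathcal E(h)$ unchanged and gives an equivalent law. By Fubini's theorem, it suffices to fix $h$ as in Step 1 and show that
$$\{\xi:F(x)+\xi\cdot x\text{ has a maximizer in }\mathcal E(h)\}$$
is Lebesgue-null.

Suppose a maximizer $x$ for $\xi$ lies in the relative interior of a face of positive dimension. Let $g_x$ be an optimal policy at $x$. The $C^2$ function $w\mapsto\bar h(w,g_x)+\xi\cdot w$ is maximal at $x$, so its tangential gradient vanishes there. For $w$ in the face, it follows that
$$\ell(w)-B|w-x|^2\le F(w)\le\ell(w),\qquad\ell(w)=F(x)-\xi\cdot(w-x).$$

Let $(x',\xi',\ell')$ be another such triple on the same face. Then $(\ell-\ell')(w)\le B|w-x|^2$ and $(\ell-\ell')(x)\ge-B|x-x'|^2$. Subtracting gives
$$(\xi'-\xi)\cdot(w-x)\le B|w-x|^2+B|x-x'|^2.$$
Let $\Pi$ project onto the tangent space of the face. When $|x-x'|$ is smaller than the distance from $x$ to the relative boundary, take $w-x$ of length $|x-x'|$ in the direction $\Pi(\xi'-\xi)$. If $x=x'$, let its length tend to zero. We obtain
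$$|\Pi(\xi'-\xi)|\le2B|x-x'|.$$
So $\Pi\xi$ is a locally Lipschitz function of the maximizer, and this function maps null sets to null sets. Preimages of null sets under $\Pi$ are null. Summing over the faces proves the claim.

*Step 3: growth.* Write $D_x=\|x-x^*\|_1$ and $D_g=\mathbb E_u\|g(u)-g^*(u)\|_1$. Subtracting $t\,s\cdot x^*$ from each summand of $G_1$ makes every summand nonnegative and preserves the sum. Keep only the summand whose signs match $x-x^*$. This gives
$$tD_x\le F(x^*)-F(x)+G_1(t)\le R+G_1(t).$$
The same argument for each $u$ gives
$$tD_g\le\bar h(x^*,g^*)-\bar h(x^*,g)+G_2(x^*,t).$$
The bound on mixed second derivatives and the optimality of $(x^*,g^*)$ imply
$$\bar h(x,g)-\bar h(x^*,g)\le\bar h(x,g^*)-\bar h(x^*,g^*)+BD_xD_g\le BD_xD_g.$$
By Steps 1 and 2, there is a finite random $K'$ such that, for $0<t\le1$,
$$tD_x\le R+K't^{2-\eta},\qquad tD_g\le R+BD_xD_g+K't^{2-\eta}.$$

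For small $R$, taking $t=\sqrt R$ in the first inequality gives $D_x=O(R^{(1-\eta)/2})$. Taking $t=\sqrt R+2BD_x$ in the second gives $D_g=O(R^{(1-\eta)^2/2})$. Both exponents are at least $1/2-\eta$. Larger $R$ are covered by increasing $K$, since the distances are bounded. ∎

**Proof of Theorem 3.1.** (i) Let $r=n^{-1/(2\nu+d)+\eta_1}$ for a small $\eta_1>0$. W.o.p., Propositions A.4 and A.8 hold with $\sup_Zr_n\le r$. Tile $Z$ by cubes of side in $[Mr,2Mr]$. Apply Lemma A.2 to $e^n$ on each cube, using its Taylor polynomial and (6). This gives
$$\|e^n\|_\infty\le Cr^\beta\log n. \tag{12}$$
With $\beta$ close to $\nu$ and $\eta_1$ small, we obtain $\|\mu^n-h\|_\infty\le n^{-\nu/(2\nu+d)+\eta}$ w.o.p. The almost sure statement follows from the Borel–Cantelli lemma.

The posterior mean formula gives $\|\mu^n\|_\infty\le Cn(1+\max_i|v^i|)$, so $\|\mu^n-h\|_\infty$ has a polynomially bounded second moment. By Cauchy–Schwarz, the exceptional event contributes negligibly to its mean. Inequality (1) transfers both bounds to $R_n$.

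(ii) Take $\beta>2$. Interpolation between the supremum and Hölder norms, with (12), gives
$$\lambda_n:=\|\nabla e^n\|_\infty\le C\big(r^{-1}\|e^n\|_\infty+r^{\beta-1}\|e^n\|_{C^\beta}\big)\le Cr^{\beta-1}\log n.$$
The recommendation maximizes $\bar\mu^n$. By Lemma A.9, almost surely for all large $n$ with $R_n>0$,
$$R_n\le\bar e^n(x^{*n},g^{*n})-\bar e^n(x^*,g^*)+2/n\le K\lambda_nR_n^{1/2-\eta_1}+2/n.$$
Hence $R_n\le\max\{4/n,(2K\lambda_n)^{2/(1+2\eta_1)}\}$. Choose $\beta$ close to $\nu$ and $\eta_1$ small.

(iii) Averaged over $z\in Z$, the number of design points within $r$ of $z$ is at most $n(2r)^d$. This is less than $r^{-2\nu}$ for $r=cn^{-1/(2\nu+d)}$ with $c$ small. Some $z$ therefore has $r_n(z)>r$, and Lemma A.1 gives $V^n(z)\ge cr^{2\nu}$. Given the data, $h(z)$ is Gaussian with this variance. Every estimator thus has conditional expected error at least $cr^\nu$ at $z$. ∎

### A.5 General priors and sampled expectations

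**Proof of Proposition 3.2.** We use the martingale convergence result of Bect et al. (2019), also proved in the appendix of Buckingham et al. (2024). For a continuous GP on a compact set and any sequential design, $\mu^n$ and $k^n$ converge uniformly, almost surely. Their limits are continuous and are the conditional mean and covariance given all observations. The result applies here after conditioning on the grids.

Since $s^n(\delta_p,z^{n+1})^2=k^n(p,p)-k^{n+1}(p,p)\to0$ uniformly in $p$, we have $\alpha^n(z^{n+1})\to0$. By (A4), $\sup_Z\alpha^n\to0$. Inequality (9) needs only a bounded kernel, and the gaps are almost surely bounded. Hence $V^n(a-b)\to0$ uniformly over pairs of alternatives of $\mathcal G^n$.

Almost surely, every grid in the support of the grid law is a limit point of $(\mathcal G^n)$. This includes grids whose scenarios all equal one $u\in\operatorname{supp}P_u$. Therefore
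$$V^\infty(\delta_{(x,y,u)}-\delta_{(x',y',u)})=0$$
for all $x,x',y,y'$ and all such $u$.

Apply this on a countable dense set and use continuity. Almost surely, $\mu^\infty-h$ depends only on $u$ on $\mathbb X\times\mathbb Y\times\operatorname{supp}P_u$. Thus $\bar\mu^\infty-\bar h$ is constant, and $R_n\le2\|\mu^n-\mu^\infty\|_\infty\to0$. Convergence in mean follows because $R_n\le2\|h\|_\infty$, which is integrable. ∎

**Proof of Proposition 3.3.** Regard the $\zeta_j$ as part of the grid. With a fixed positive probability, their average is at least $c$ and their absolute values are at most $C$. Each alternative is a probability measure, so $\sup_zs^t(a,z)\ge cV^t(a)$. On this event, exact maximization of the sampled acquisition function $\hat\alpha^t$ gives
$$\max_a\big[cV^t(a)-\Delta_a\big]\le\hat\alpha^t(z^{t+1})\le\max_a\Big[C\sqrt{V^t(a)V^t(z^{t+1})}-\Delta_a\Big].$$
Let $a$ attain the right side. Using the same $a$ on the left gives $V^t(a)\le CV^t(z^{t+1})$. Using $a^*$ on the left then gives
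$$V^t(a^*)\le CV^t(z^{t+1}). \tag{13}$$

Let $r=n^{-1/D+\eta_1}$ with $0<\eta_1<1/D$, and suppose $\sup_Zr_n\ge2r$. At each time $t\in[n/2,n)$, there is then a point, determined by $\mathcal F^t$, at which $r_t\ge2r$. With conditional probability at least $cr^{D-2\nu-d}$, the event above occurs and all the $x_i$, all the $y_l$ and $u_1$ lie within $r$ of the corresponding coordinates of that point.

In such an iteration, $a^*$ has an atom with $r_t\ge r$. Lemma A.1 and (13) give $V^t(z^{t+1})\ge cr^{2\nu}$. By the argument for (11), w.o.p. the number of these iterations is at least
$$c\,n^{\eta_1D}r^{-2\nu-d}-\log^2n.$$
Lemma A.3, applied at a small constant multiple of $r$, allows only $Cr^{-2\nu-d}\log n$ of them. Hence $\sup_Zr_n<2r$ w.o.p., and the proof of Theorem 3.1(i) applies at this scale. ∎
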